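# Live Gates in Q(λ): Exactly When the Contraction Guarantee Survives

Claude

*Autonomous unpublished manuscript*

## Summary

The contraction and fixed-point theorems for Gated Q(λ) hold the gate fixed, although the algorithm recomputes it from the current greedy action. We determine exactly which gates keep their convergence guarantee once this assumption is removed.

## Contributions

1. We give a necessary and sufficient condition for a greedy-dependent trace rule, shared by all states, to converge on every finite MDP at every discount factor.

   **Context:** Daley (2026) proves contraction for a frozen gate. As in that work, our object is the synchronous expected update.

2. We identify the fixed point of the unfrozen iteration and prove error bounds from arbitrary initializations. We also show that the frozen contraction modulus is eventually recovered, and that a finite gate-refresh period makes Gated Q(λ) converge under every fixed behavior policy.

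   **Context:** Munos et al. (2016) assume a pessimistic initialization in their operator result for control. Kozuno et al. (2021) treat Peng's Q(λ), which has no gate.

3. We prove that every rule violating our condition has an attracting cycle once $1-\gamma$ is small enough. For Gated Q(λ), it suffices that $1-\gamma$ be polynomially small in the nonuniformity of the behavior policy.

   **Context:** Oscillations caused by asynchronous or unequally frequent updates are known (Williams & Baird, 1993; Chen, 2026). Here every state-action pair is updated exactly at every iteration.

## Abstract

Gated Q(λ) weakens eligibility traces after non-greedy actions. Its expected update is known to be a contraction when the identity of the greedy action is frozen inside the gate. We remove this assumption for the whole class of trace rules that depend on the greedy action. A rule converges on all finite MDPs, at all discount factors and from all initializations, if and only if two conditions hold. First, the weight of a non-greedy action must not depend on which other action is greedy. Second, the extra weights that actions receive for being greedy must be all equal or all nonpositive. Under these conditions the limit is unique, and the error eventually contracts with the frozen-gate modulus. Every other rule has an attracting cycle. In particular, Gated Q(λ) with a nontrivial gate is safe at all discount factors exactly when its exploration is uniform. For nonuniform exploration we give a convergence condition that is sharp for Watkins' Q(λ), and two ways to restore convergence without changing the fixed point.

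## 1 Introduction

Multistep Q-learning must decide what to do with a trace after an exploratory action. Watkins' Q(λ) discards it (Watkins, 1989), and Peng's Q(λ) keeps it (Peng & Williams, 1996). Gated Q(λ) multiplies it by a factor $\chi\in[0,1]$ (Daley, 2026). Daley places all three methods in a class with state-action-dependent decay. He proves that the expected update of each member is a contraction and describes its fixed point.

Those theorems treat the decay values as constants. In the algorithm, however, an action counts as exploratory according to the current value estimates, so the gate moves as learning proceeds. We call such a gate *live*. A live iteration switches among contractions with different fixed points, and the frozen analysis does not say whether it converges.

We show that the answer is governed by one quantity per action, its *greedy bonus*. This is the additional trace weight that the action carries when it is greedy, including the probability of selecting it. Equal bonuses are harmless, and so are nonpositive ones. Any other pattern, however close to these, can sustain an oscillation. For Gated Q(λ) under a fixed behavior policy, the bonus is proportional to the action's probability. A fair coin is therefore safe at every discount factor, while a biased coin is not.

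The main difficulty is necessity. An intermediate gate averages successive value estimates, and the averaging can be much stronger than the imbalance. We handle this by turning the search for a cycling MDP into a question about convex sets of periodic signals.

## 2 Background

Consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,p,r)$ with $|\mathcal A|\ge2$ and discount factor $\gamma\in[0,1)$. Write $(Pf)(s,a)=\sum_{s'}p(s'|s,a)f(s')$ and $V_q(s)=\max_a q(s,a)$. All norms are maximum norms, and $x^+$ and $x^-$ denote the positive and negative parts of $x$.

Given decay values $\lambda_t=\lambda(S_t,A_t)\in[0,1]$, the variable Q(λ) return satisfies

$$G_t=R_{t+1}+\gamma\big((1-\lambda_{t+1})V_q(S_{t+1})+\lambda_{t+1}G_{t+1}\big).$$

For a behavior policy $b$, put $K_s(a)=b(a|s)\lambda(s,a)$ and $c_s=\sum_aK_s(a)$. The expected return $q'$ is the unique solution of

$$q'=r+\gamma Pf,\qquad f(s)=\sum_aK_s(a)\,q'(s,a)+(1-c_s)V_q(s). \tag{1}$$

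Define the nonincreasing function $\phi(c)=\gamma(1-c)/(1-\gamma c)$ on $[0,1]$. We use the following result.

**Frozen-gate theorem** (Daley, 2026, Sec. 6.2). *For fixed weights $K$, the map $q\mapsto q'$ is a contraction with modulus $\phi(\min_s c_s)$.*

Daley also identifies the fixed point as the value of a mixture of the behavior policy and a greedy policy. For constant decay, the corresponding results are due to Harutyunyan et al. (2016) and Kozuno et al. (2021).

Less is known when the weights follow the greedy policy. The on-policy case with constant decay is λ-policy iteration, which converges although it is not a contraction (Bertsekas & Ioffe, 1996; Scherrer, 2013). Munos et al. (2016, Th. 2) prove convergence of a family of operators that includes Watkins' Q(λ), provided the initial Bellman residual is nonnegative. Daley et al. (2023, Sec. 5.2) state that this proviso can be dropped, but the example in Section 3 shows that some additional hypothesis is needed. For the α-trace method of Rowland et al. (2020), Kozuno et al. (2021, Table 1) list convergence in control as unknown.

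Uniformity also matters in Monte Carlo control. That method converges when the actions within each state are updated equally often (Oliviers & Vinnicombe, 2026a), and unequal update frequencies can make it fail (Oliviers & Vinnicombe, 2026b; Chen, 2026). Our condition resembles theirs, but it concerns the weights inside the return.

## 3 Live Q(λ)

Let $g$ denote the greedy action at state $s$. We allow an arbitrary decay $\lambda(s,a,g)\in[0,1]$ and a behavior policy of the form $\epsilon\, b(a|s)+(1-\epsilon)\mathbb 1\{a=g\}$, where $\epsilon\in(0,1]$. Taking $\epsilon=1$ gives a fixed behavior policy, and taking $b$ uniform gives ε-greedy behavior. A *rule* is the resulting collection of weights,

$$K_s(a|g)=\big(\epsilon\, b(a|s)+(1-\epsilon)\mathbb 1\{a=g\}\big)\lambda(s,a,g),\qquad c_s(g)=\sum_aK_s(a|g)\le1.$$

The *live iteration* chooses any $g_k(s)\in\arg\max_aq_k(s,a)$ and applies (1) with the corresponding weights. Writing $V_k=V_{q_k}$, it reads

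$$q_{k+1}=r+\gamma Pf_{k+1},\qquad f_{k+1}(s)=\sum_aK_s(a|g_k(s))\,q_{k+1}(s,a)+\big(1-c_s(g_k(s))\big)V_k(s). \tag{2}$$

**Definition 1.** A rule is *consistent* if, for each $s$ and $a$, the weight $K_s(a|g)$ is the same for all $g\ne a$. In that case we write

$$K_s(a|g)=m_s(a)+\kappa_s(a)\mathbb 1\{a=g\},\qquad \mu_s=\sum_am_s(a).$$

We call $\kappa_s(a)$ the *greedy bonus* and $\omega=\max_{s,a,a'}\big(\kappa_s(a)-\kappa_s(a')\big)$ the *imbalance*.

Since $0\le m_s(a)\le b(a|s)$, we have $\mu_s\in[0,1]$. Also $c_s(g)=\mu_s+\kappa_s(g)$, so $\kappa_s(g)\le1-\mu_s$ and $\omega\le1$.

Gated Q(λ) uses decay $\lambda$ on the greedy action and $\lambda\chi$ on the others. It is consistent, with

$$m_s(a)=\epsilon\lambda\chi\, b(a|s),\qquad \kappa_s(a)=\lambda(1-\epsilon)+\epsilon\lambda(1-\chi)\,b(a|s). \tag{3}$$

Watkins' and Peng's methods are the cases $\chi=0$ and $\chi=1$.

**Example.** Take two states and $\gamma=4/5$. The action *stay* keeps the state and pays $-7$. The action *switch* changes the state and pays $8$. Run Watkins' Q(λ) with $\lambda=1$ and the fixed behavior $b(\text{stay})=3/4$. Listing values as (stay, switch), start from

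$$q_0(1,\cdot)=(-15,20),\qquad q_0(2,\cdot)=(5,0).$$

Then $q_1$ is $q_0$ with the states exchanged. Indeed, substituting this candidate into (2) gives $f_1(1)=\tfrac14\cdot0+\tfrac34\cdot20=15$ and $f_1(2)=\tfrac34(-15)+\tfrac14\cdot5=-10$. The rows of $r+\gamma Pf_1$ are then $(5,0)$ and $(-15,20)$, as required. By symmetry, the iteration alternates forever.

## 4 Analysis

We use three constants, the second of which is defined for consistent rules:

$$\beta=\phi\Big(\min_{s,g}c_s(g)\Big),\qquad \beta_0=\phi\Big(\min_s\mu_s\Big),\qquad \rho=\max_{s,g,g'}\frac{\gamma\,(1-c_s(g))}{1-\gamma\, c_s(g')}.$$

Here $\beta$ is the frozen-gate modulus for the least favorable gate. The constant $\rho$ has the same form, but allows different gates in its numerator and denominator. For a consistent rule, $\rho<1$ exactly when $\gamma(1+\omega)<1$, and $\rho=\beta$ when $\omega=0$.

### 4.1 Fixed Point and Off-Policy Bias

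Different frozen gates generally have different fixed points. Consistency singles out one of them.

**Proposition 1.** *For a consistent rule, define*

$$(\Phi q)(s)=\sum_am_s(a)q(s,a)+(1-\mu_s)V_q(s).$$

*Under any tie-breaking, the only fixed point of the live iteration is the unique solution $q_\dagger$ of $q=r+\gamma P\Phi q$. Moreover, $\|q_{k+1}-q_\dagger\|\le\beta\|q_k-q_\dagger\|$ whenever $q_k$ is sufficiently close to $q_\dagger$.*

*Proof.* See Appendix A.1. ∎

The bonuses do not enter $\Phi$. By (3), Gated Q(λ) under fixed behavior therefore has the same fixed point as Peng's method with decay $\lambda\chi$. Its bias depends on the two hyperparameters only through their product.

### 4.2 Contraction Rate

With positive bonuses, we first control the largest decrease of any value in one iteration, and then use it to control the error. Put

$$e_k=q_k-q_\dagger,\qquad d_k=\|(q_k-q_{k+1})^+\|.$$

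**Theorem 1.** *Consider a consistent rule, any initialization and any tie-breaking.*

1. *If all bonuses are nonpositive, then $\|e_{k+1}\|\le\beta\|e_k\|$ for every $k$.*
2. *If all bonuses are nonnegative, then $d_k\le\rho^kd_0$ and*
$$\|e_k\|\le\beta_0^k\|e_0\|+d_0\sum_{j=0}^{k-1}\beta_0^{k-j}\rho^j.$$
*In particular, $q_k\to q_\dagger$ if $\gamma(1+\omega)<1$.*
3. *Suppose all bonuses are nonnegative, and $g_k$ is recomputed only when $k$ is a multiple of an integer $\nu\ge1$. Then $q_k\to q_\dagger$ if $\rho\beta^{\nu-1}<1$. This holds for every such rule when $\nu\ge\frac1{1-\gamma}\log\frac1{1-\gamma}$.*

*Proof.* See Appendix A.2. ∎

Following one side of a residual is a familiar idea in optimistic policy iteration (Tsitsiklis, 2002; Scherrer, 2013; Munos et al., 2016). When $c_s(g)$ is a single constant, convergence in part 2 can also be obtained by the classical device of shifting to a pessimistic start. Working with the increments $q_{k+1}-q_k$ lets the weights vary arbitrarily between states. Only their variation within a state enters the convergence condition.

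### 4.3 Cycles

From now on, the same rule is used at every state, and we drop the subscript $s$. An *attracting cycle* is a nonconstant periodic orbit of (2) on which all greedy actions are unique, and which attracts all nearby initializations. Such a cycle does not depend on tie-breaking.

**Theorem 2.** *Fix a rule and $\gamma\in(0,1)$. Some finite MDP has an attracting cycle in each of the following cases.*

1. *The rule is not consistent.*
2. *The rule is consistent and $\gamma\big(1+\omega-2m(l)\big)>1$, where $l$ is an action with the smallest bonus.*
3. *The rule is consistent, $\omega>0$, $\max_a\kappa(a)\ge\kappa_0>0$, and $\gamma\ge1-(\omega/2)^{C}$. The constant $C\ge1$ depends only on $\kappa_0$.*

*In the first two cases, two states suffice.*

*Proof.* See Appendix A.3. ∎

Part 2 generalizes the example. It gives nothing when $\omega\le2m(l)$, which is the situation for an intermediate gate under nearly uniform behavior. Part 3 shows that the averaging provided by such a gate never removes the instability.

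### 4.4 Classification

Combining these results gives our main theorem.

**Theorem 3.** *Fix an action set and a rule used at every state. The following are equivalent.*

1. *The live iteration converges for every finite MDP, every $\gamma\in[0,1)$, every initialization and every tie-breaking.*
2. *In all those cases it converges to its unique fixed point $q_\dagger$, and $\|q_{k+1}-q_\dagger\|\le\beta\|q_k-q_\dagger\|$ for all sufficiently large $k$.*
3. *The rule is consistent, and its bonuses are all equal or all nonpositive.*

*If these conditions fail, then for every $\gamma$ sufficiently close to $1$, some finite MDP has an attracting cycle.*

**Corollary 1.** *Consider Gated Q(λ), for which $\omega=\epsilon\lambda(1-\chi)\big(\max_ab(a)-\min_ab(a)\big)$. Call it safe at $\gamma$ if it converges on every finite MDP with that discount factor, for every initialization and tie-breaking.*

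1. *It is safe at every $\gamma$ if and only if $\lambda=0$, $\chi=1$, or $b$ is uniform.*
2. *It is safe if $\gamma(1+\omega)<1$. For $\chi=0$, it is unsafe if $\gamma(1+\omega)>1$.*
3. *With $\epsilon=1$, it is safe at $\gamma$ for every full-support $b$ if and only if $\gamma\big(1+\lambda(1-\chi)\big)\le1$.*

*Proof of Theorem 3 and Corollary 1.* See Appendix A.4. ∎

The experiments of Daley (2026) use uniform behavior, so their expected update lies in the safe class. The corollary also applies to α-trace under fixed behavior. With a greedy base policy, that method has target $\alpha\pi_{\text{greedy}}+(1-\alpha)b$, and its traces are $1$ on the greedy action and $1-\alpha$ elsewhere. Its expected update is (2) for the gated rule with $\epsilon=\lambda=1$ and $\chi=1-\alpha$.

Theorem 3 also shows how to repair the gate. For a fixed full-support $b$, use

$$\lambda(s,a,g)=\lambda\chi+\lambda(1-\chi)\,\frac{\min_{a'}b(a'|s)}{b(a|s)}\,\mathbb 1\{a=g\}.$$

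This rule has $\omega=0$ and the same fixed point as Gated Q(λ), so it always converges by Theorem 1. Within the class of Theorem 3, division by $b$ is unavoidable. A rule that gives any action a positive bonus and is safe at every discount factor must give all actions the same bonus. If $b$ is unknown, Theorem 1(3) provides a repair that does not use it.

## 5 Conclusion

We determined when the frozen-gate assumption can be removed from the analysis of variable Q(λ). Consistent rules with equal or nonpositive greedy bonuses keep a unique limit and, eventually, the frozen contraction modulus. Every other rule can be trapped in a cycle.

Our results concern synchronous expected updates. Online learning weights its updates by visit frequencies and may behave differently, and we make no claim about it. The classification assumes a rule shared by all states, although Proposition 1 and Theorem 1 do not. Gates that use more information than the identity of the greedy action are not covered. Finally, for a given $b$ and $0<\chi<1$, we locate the critical value of $1-\gamma$ only between $(\omega/2)^C$ and $\omega/(1+\omega)$, and the MDPs behind the lower bound may be large.

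# Supplementary Materials

## A Proofs

### A.1 Proof of Proposition 1

The map $\Phi$ is nonexpansive because its coefficients are nonnegative and sum to one. Hence $q_\dagger$ exists and is unique. For every $q$ and every action $g$,

$$\sum_aK_s(a|g)q(s,a)+(1-c_s(g))V_q(s)=(\Phi q)(s)-\kappa_s(g)\big(V_q(s)-q(s,g)\big). \tag{4}$$

The last term vanishes when $g$ is greedy for $q$. Since (2) has a unique solution, $q_{k+1}=q_k$ holds exactly when $q_k=r+\gamma P\Phi q_k$.

Let $\Delta$ be the smallest positive value of $V_{q_\dagger}(s)-q_\dagger(s,a)$, with $\Delta=\infty$ if there is none. If $\|q_k-q_\dagger\|<\Delta/2$, then $g_k$ is also greedy for $q_\dagger$. The map with frozen gate $g_k$ therefore fixes $q_\dagger$ and sends $q_k$ to $q_{k+1}$. The frozen-gate theorem gives the bound. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $x=\gamma Py$ and $X=\|x^+\|$. Suppose $y(s)\le\theta_sX+\eta_s$ for all $s$, where $\theta_s\in[0,1]$ and $\eta_s\ge0$. Then $X\le\max_s\gamma\eta_s/(1-\gamma\theta_s)$. The same holds with $X=\|x\|$ and $|y(s)|$ in place of $y(s)$.*

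*Proof.* Since $P$ is stochastic, $X\le\gamma(\theta_sX+\eta_s)$ for a state maximizing the right side. Rearranging gives the claim. ∎

Below we work at a state $s$ and suppress it from the notation. Write $V_\dagger=V_{q_\dagger}$. We have $e_{k+1}=\gamma P(f_{k+1}-\Phi q_\dagger)$. When $g_k$ is greedy for $q_k$,

$$f_{k+1}-\Phi q_\dagger=\sum_am(a)e_{k+1}(a)+(1-\mu)(V_k-V_\dagger)+\kappa(g_k)\big(e_{k+1}(g_k)-e_k(g_k)\big). \tag{5}$$

**Part 1.** The right side of (5) equals

$$\sum_aK(a|g_k)e_{k+1}(a)+(1-\mu)(V_k-V_\dagger)-\kappa(g_k)e_k(g_k).$$

Since $-\kappa(g_k)\ge0$, its absolute value is at most $c(g_k)\|e_{k+1}\|+(1-c(g_k))\|e_k\|$. Lemma 1 gives the claim.

**Part 2.** For $k\ge1$, we have $q_k-q_{k+1}=\gamma P(f_k-f_{k+1})$. Expanding (2) gives

$$\begin{aligned}f_k-f_{k+1}={}&\sum_aK(a|g_k)\big(q_k(a)-q_{k+1}(a)\big)+\big(1-c(g_{k-1})\big)(V_{k-1}-V_k)\\&+\kappa(g_k)\big(V_k-q_k(g_k)\big)-\kappa(g_{k-1})\big(V_k-q_k(g_{k-1})\big).\end{aligned} \tag{6}$$

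The second line is nonpositive because $g_k$ is greedy and the bonuses are nonnegative. Thus

$$f_k-f_{k+1}\le c(g_k)\,d_k+(1-c(g_{k-1}))\,d_{k-1},$$

and Lemma 1 gives $d_k\le\rho\, d_{k-1}$.

Next, apply (4) to $q_\dagger$ and use $\kappa(g_k)\ge0$ to obtain

$$f_{k+1}-\Phi q_\dagger\le\sum_aK(a|g_k)e_{k+1}(a)+(1-c(g_k))(V_k-V_\dagger).$$

Lemma 1 yields

$$\|e_{k+1}^+\|\le\beta\|e_k^+\|. \tag{7}$$

This step does not require $g_k$ to be greedy.

For the other side, (5) and $0\le\kappa(g_k)\le1-\mu$ give

$$\Phi q_\dagger-f_{k+1}\le\mu\|e_{k+1}^-\|+(1-\mu)\big(\|e_k^-\|+d_k\big).$$

By Lemma 1,

$$\|e_{k+1}^-\|\le\beta_0\big(\|e_k^-\|+d_k\big). \tag{8}$$

Nonnegative bonuses imply $\beta\le\beta_0$. Hence $\|e_{k+1}\|\le\beta_0(\|e_k\|+\rho^kd_0)$, and induction proves the bound.

**Part 3.** Identity (6) holds for arbitrary gates. At a refresh it gives $d_k\le\rho\, d_{k-1}$ as before. Between refreshes $g_k=g_{k-1}$, so its second line vanishes and $d_k\le\beta d_{k-1}$. Therefore $d_k\to0$ when $\rho\beta^{\nu-1}<1$.

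Inequality (8) holds at each refresh, and $\|e_{k+1}^-\|\le\|e_k^-\|+d_k$ holds at every step. Consequently,

$$\|e_{(j+1)\nu}^-\|\le\beta_0\|e_{j\nu}^-\|+\sum_{k=j\nu}^{(j+1)\nu-1}d_k.$$

It follows that $e_k^-\to0$, and (7) gives $e_k^+\to0$. Finally, $\rho\le\gamma/(1-\gamma)$ and $\beta\le\gamma<e^{-(1-\gamma)}$. Thus $\rho\beta^{\nu-1}\le\gamma^\nu/(1-\gamma)<1$ for the stated $\nu$. ∎

### A.3 Proof of Theorem 2

#### Signals and cells

Fix a period $L\ge2$. A *signal* is a vector $x\in\mathbb R^L$ indexed by $\mathbb Z/L\mathbb Z$. Its oscillation is $\operatorname{osc}x=\max x-\min x$, and its shift is $(Sx)_k=x_{k-1}$. Let $\delta_k$ be the $k$th unit vector and $\mathbf 1$ the all-ones signal.

A *cell* consists of input signals $(x^a)_{a\in\mathcal A}$ and a pattern $g_k\in\arg\max_ax_k^a$. Its *output* is the signal

$$f_{k+1}=\sum_aK(a|g_k)\,x_{k+1}^a+(1-c(g_k))\,x_k^{g_k}. \tag{9}$$

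A cell is *strict* if all its maximizers are unique. For a finite family $\mathcal F$ of cells, let $O(\mathcal F)$ denote the set of their outputs.

**Lemma 2.** *Let $\mathcal F$ be a finite family of strict cells whose inputs all lie in $\gamma\operatorname{conv}O(\mathcal F)+\mathbb R\mathbf 1$. If some output is nonconstant, then an MDP with $|\mathcal F|$ states has an attracting cycle.*

*Proof.* Use the cells as states. By hypothesis, input $a$ of cell $s$ can be written as

$$x^{s,a}=r(s,a)\mathbf 1+\gamma\sum_{s'}p(s'|s,a)f^{s'}$$

for a number $r(s,a)$ and a probability vector $p(\cdot|s,a)$. These define an MDP. By (9), the sequence $q_k(s,a)=x_k^{s,a}$ solves (2). It is nonconstant, since a strict cell with constant inputs has a constant output.

Along this orbit, each greedy action leads all others by at least some $\Delta>0$. An iterate within distance less than $\Delta/2$ of $q_k$ uses the same gate. By the frozen-gate theorem, its distance to the orbit shrinks by a factor of at most $\beta$ in one step. Induction shows that the orbit is attracting. ∎

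#### Parts 1 and 2

Take $L=2$. Suppose a strict cell has inputs of oscillation at most $1$ and an output $f$ with $\gamma\operatorname{osc}f\ge1$. The set $\gamma\operatorname{conv}\{f,Sf\}+\mathbb R\mathbf 1$ then contains every signal of oscillation at most $1$. Lemma 2 applies to this cell together with its shift, so it suffices to find one such cell.

For part 1, choose distinct actions $a,g,g'$ with $K(a|g)\ne K(a|g')$. Set $x^g=(1,0)$, $x^{g'}=(0,1)$ and $x^a=(-R,-R)$ with $R>0$. Give every other action the input $(-1,-1)$. This cell is strict, and as $R\to\infty$,

$$\operatorname{osc}f=R\,|K(a|g)-K(a|g')|+O(1)\to\infty.$$

For part 2, let $h$ be an action with the largest bonus. The hypothesis forces $\omega>0$, so $h\ne l$. For $\eta\in(0,1)$, set $x^l=(1,0)$ and $x^h=(\eta-1,\eta)$. Give every other action the input $(-2,-1)$. This cell is strict, with $g_0=l$ and $g_1=h$. Put $m'=\mu-m(l)-m(h)$. As $\eta\to0$,

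$$f_1\to1-c(l)-m',\qquad f_0\to m(l)-K(h|h)-2m'=2m(l)-c(h)-m'.$$

Thus $f_1-f_0\to1+\omega-2m(l)>1/\gamma$, and any small $\eta$ works.

#### Part 3: reduction to invariant sets

Call a set $\mathcal C\subseteq\mathbb R^L$ *invariant* if it has the following properties:

- It is closed, convex and contains $0$.
- It is preserved by shifts and by adding constants.
- It contains $\gamma f$ whenever $f$ is the output of a cell with all inputs in $\mathcal C$.

Positive multiples of invariant sets are invariant. Let $B=\{x:\operatorname{osc}x\le1\}=[0,1]^L+\mathbb R\mathbf 1$.

**Lemma 3.** *If the only invariant set containing $B$ is $\mathbb R^L$, then some finite MDP has an attracting cycle.*

*Proof.* For a finite family $\mathcal F$ of strict cells, put

$$H(\mathcal F)=\operatorname{conv}\big(B\cup\gamma O(\mathcal F)\big)+\mathbb R\mathbf 1.$$

Call $\mathcal F$ *supported* if all its inputs lie in $H(\mathcal F)$. The empty family is supported, and so are finite unions and shifts of supported families. A supported family remains supported when we add a strict cell with inputs in $H(\mathcal F)$.

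Let $\mathcal R$ be the union of $H(\mathcal F)$ over all supported families. By these observations, $\mathcal R$ is convex, contains $B$, and is preserved by shifts and by adding constants. It also contains $\gamma f$ for every strict cell with inputs in $\mathcal R$.

We claim that its closure $\overline{\mathcal R}$ is invariant. Given any cell with inputs $x^a\in\overline{\mathcal R}$ and pattern $g$, replace the inputs by

$$(1-\eta)x_k^a+\tfrac\eta2\mathbb 1\{g_k=a\},\qquad 0<\eta<1.$$

The new cell is strict and has the same pattern. Each new input is a proper convex combination of a point of $\overline{\mathcal R}$ and an interior point of $B\subseteq\mathcal R$, so it lies in $\mathcal R$. Letting $\eta\to0$ in (9) proves the claim.

By hypothesis $\overline{\mathcal R}=\mathbb R^L$, and convexity gives $\mathcal R=\mathbb R^L$. Taking a finite union, we obtain a supported family with $\{0,2\}^L\subseteq H(\mathcal F)$. Hence $2B\subseteq H(\mathcal F)$.

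Let $\varphi$ be a nonzero linear functional vanishing on $\mathbf 1$. Then $0<\max_B\varphi<\infty$ and

$$2\max_B\varphi\le\max\Big\{\max_B\varphi,\ \max_{\gamma O(\mathcal F)}\varphi\Big\}.$$

Therefore $\max_{\gamma O(\mathcal F)}\varphi\ge\max_B\varphi$ for every such $\varphi$. By separation, $B\subseteq\gamma\operatorname{conv}O(\mathcal F)+\mathbb R\mathbf 1$. This last set consequently equals $H(\mathcal F)$, and some output is nonconstant. Lemma 2 applies. ∎

#### Part 3: three operations

Assume the hypotheses of part 3. Let $h$ and $l$ be actions with the largest and smallest bonuses. Write

$$c_+=c(h),\qquad c_-=c(l),\qquad \alpha=K(h|h),\qquad m=K(h|l).$$

Then $c_+-c_-=\omega$ and $\alpha-m=\kappa(h)\ge\kappa_0$. Define two linear maps on signals:

$$(Fy)_k=\begin{cases}c_+y_1+(1-c_+)y_0,&k=1,\\ c_-y_k+(1-c_-)y_{k-1},&k\ne1,\end{cases}\qquad (\Gamma z)_k=\begin{cases}\alpha z_1,&k=1,\\ mz_k,&k\ne1.\end{cases}$$

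**Lemma 4.** *Let $\mathcal C$ be invariant and $y\in\mathcal C$.*

*(a) For any numbers $c_k\in[c_-,c_+]$, the signal $k\mapsto\gamma\big(y_k+c_k(y_{k+1}-y_k)\big)$ lies in $\mathcal C$.*

*(b) If $|t|\le\gamma\omega L^{-2}\operatorname{osc}y$, then $t\delta_k\in\mathcal C$ for every $k$.*

*(c) If $y+z\in\mathcal C$, $z\le0$ and $z_0=0$, then $\gamma Fy$ and $\gamma(Fy+\Gamma z)$ lie in $\mathcal C$.*

*Proof.* (a) Give every action the input $y$, so that every pattern is allowed. After a shift, the patterns with values in $\{l,h\}$ give the claim for $c_k\in\{c_-,c_+\}$. Convexity gives the rest.

(b) Let $y'$ be the signal from (a) with all $c_j=c_-$. Raising one coefficient $c_k$ to $c_+$ shows that $y'+\gamma\omega(y_{k+1}-y_k)\delta_k\in\mathcal C$. Average this signal with $Sy',\dots,S^{L-1}y'$. The shifts of $y'$ sum to a constant, so

$$\gamma\omega L^{-1}(y_{k+1}-y_k)\,\delta_k\in\mathcal C.$$

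Some increment of $y$ is at least $L^{-1}\operatorname{osc}y$, and some increment is at most $-L^{-1}\operatorname{osc}y$. Shifts and convexity complete the argument.

(c) Give $h$ the input $y+z$ and every other action the input $y$. The pattern with $g_0=h$ and $g_k=l$ for $k\ne0$ is allowed, and the maximal input at each time $k$ is $y_k$. By (9), the output is $Fy+\Gamma z$. Taking $z=0$ gives the other claim. ∎

#### Part 3: no proper invariant set contains $B$

We take $L=4N$, with $N$ chosen in Step 1. Let $\mathcal C$ be an invariant set containing $B$. If oscillation is unbounded on $\mathcal C$, then Lemma 4(b) and convexity give $\mathcal C=\mathbb R^L$. By Lemma 3, it remains to rule out bounded oscillation.

Suppose oscillation is bounded on $\mathcal C$. The set $\{x\in\mathcal C:x_0=0\}$ is then compact, so we can rescale $\mathcal C$ to have $\max_{\mathcal C}\operatorname{osc}=1$. We will maximize a linear functional over $\mathcal C$ and smooth the maximizer at very little cost. Lemma 4(c) will then produce a larger value.

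**Step 1: parameters.** Put $\bar c=(c_++c_-)/2$ and $\tau=c_+/\bar c\le2$. Since $\tau-1=\omega/(2\bar c)$ and $\kappa_0\le2\bar c\le2$,

$$\omega/4\le\log\tau\le\omega/\kappa_0.$$

For a large constant $A$, set

$$N=\Big\lceil\frac A\omega\log\frac2\omega\Big\rceil,\quad n=\Big\lceil\frac{5\log N}{\kappa_0}\Big\rceil,\quad T=\lceil\tau^{N/2}\rceil,\quad \sigma=\frac1{8N^3},\quad \xi=N^4\tau^{-N/4}.$$

In the rest of the proof, the constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $A\to\infty$ with $\kappa_0$ fixed, uniformly over the rules under consideration.

For large $A$, we have $4/\omega\le N\le A(2/\omega)^2$ and $n\le N/4$. Since $m/\alpha\le1-\kappa_0$ and $\alpha\ge\kappa_0$,

$$(m/\alpha)^n\le N^{-5},\qquad \alpha^{-n}\le N^{A'},$$

where $A'$ depends only on $\kappa_0$. Also $\tau^{-N/4}\le(\omega/2)^{A/16}$. For each fixed $j>0$, it follows that $N^j\tau^{-N/4}\le A^j(\omega/2)^{A/16-2j}\to0$, uniformly in $\omega\in(0,1]$. Hence

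$$Nm^n=o(\sigma\alpha^n),\qquad \xi=o(\sigma\alpha^n). \tag{10}$$

Because $C\ge1$, we have $\gamma\ge1/2$. Lemma 4(b) and $\omega\ge4/N$ then give $\pm\sigma\delta_0\in\mathcal C$.

**Step 2: the functional.** Let $\operatorname{dist}(k)$ be the cyclic distance from $k$ to $\{0,2N\}$, and put $w_k=\tau^{-\operatorname{dist}(k)}$. Define

$$\psi(x)=\sum_{k=N}^{3N-1}w_kx_k-\sum_{k=-N}^{N-1}w_kx_k.$$

Both sums have the same total weight $Z\le2N$, so $\psi$ vanishes on constants. It therefore attains a maximum $M$ on $\mathcal C$, say at $x^*$. Since $\psi(-\sigma\delta_0)=\sigma$, we have $\sigma\le M\le2N$.

**Step 3: smoothing.** Let $t_k=w_{k+1}/w_k\in\{\tau,1/\tau\}$ and $\theta=\bar c/(1+\bar c)$. Then $1/N\le\omega/4\le\theta\le1/2$. Define

$$(Wy)_k=y_k+\theta\big[t_k(y_{k+1}-y_k)-(y_k-y_{k-1})\big].$$

This is a convex combination, with weights $1-\theta$ and $\theta$, of the signal $k\mapsto y_k+\bar c\,t_k(y_{k+1}-y_k)$ and the shift $Sy$. We have $\bar c\,t_k\in[c_-,c_+]$ because $\bar c^{\,2}\ge c_-c_+$. Thus $W$ is stochastic, and Lemma 4(a) gives $\gamma W\mathcal C\subseteq\mathcal C$.

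Multiplying by $w_k$ gives a telescoping expression:

$$w_k(Wy-y)_k=\theta\big[w_{k+1}(y_{k+1}-y_k)-w_k(y_k-y_{k-1})\big].$$

In $\psi(Wy-y)$, only four boundary terms remain, each with weight $w_{\pm N}=\tau^{-N}$. Hence $|\psi(Wy)-\psi(y)|\le2\tau^{-N}\operatorname{osc}y$.

Set $u=\frac1T\sum_{j=0}^{T-1}W^jx^*$. Since $Wu-u=(W^Tx^*-x^*)/T$ and $T\le2\tau^{N/2}$,

$$\gamma^Tu\in\mathcal C,\qquad \operatorname{osc}u\le1,\qquad \|Wu-u\|\le1/T,\qquad \psi(u)\ge M-4\tau^{-N/2}. \tag{11}$$

**Step 4: the shape of $u$.** Write $D_k=u_k-u_{k-1}$. By (11),

$$|t_kD_{k+1}-D_k|\le N\tau^{-N/2}.$$

We have $t_k=1/\tau$ for $0\le k<N$ and $t_k=\tau$ for $N\le k<2N$. Iterating away from $k=N$ in both directions gives

$$\big|D_k-\tau^{-|k-N|}D_N\big|\le N^2\tau^{-N/2}\qquad(0\le k\le2N).$$

The same estimate holds on $[-2N,0]$ with center $-N$. We sum these estimates and draw two conclusions.

First, the leading terms on each arc all have one sign. On each arc between $0$ and $2N$, the signal $u$ is therefore within $O(N^3\tau^{-N/2})$ of a monotone sequence. In particular,

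$$u_k\ge\min\{u_0,u_{2N}\}-O(\xi)\qquad\text{for all }k. \tag{12}$$

Second, $|D_{\pm N}|\le1$ gives

$$|u_k-u_0|+|u_{2N+k}-u_{2N}|=O(N^3\tau^{-N/2})\qquad(|k|\le N/2). \tag{13}$$

For $0\le j\le n\le N/4$, the entry $(F^ju)_k$ is a convex combination of $u_{k-j},\dots,u_k$. We use (13) where $\operatorname{dist}(k)\le N/4$. Elsewhere we use $w_k\le\tau^{-N/4}$ and $\operatorname{osc}u\le1$. This yields

$$\psi(F^ju)=Z(u_{2N}-u_0)+O(\xi)\qquad(0\le j\le n). \tag{14}$$

Comparing $j=0$ with $j=n$ and using (11), we obtain

$$\psi(F^nu)\ge M-O(\xi). \tag{15}$$

Since $M\ge\sigma$ and $\xi=o(\sigma)$, (11) and (14) also give $u_{2N}>u_0$ for large $A$. By (12), we may therefore assume that $u_k\ge u_0-\sigma/2$ for every $k$.

**Step 5: exceeding the maximum.** Define

$$z=\sigma\delta_0-u+(u_0-\sigma)\mathbf 1.$$

Then $z_0=0$ and $-2\le z_k\le-\sigma/2$ for $k\ne0$. Both $\gamma^Tu$ and $\gamma^T(u+z)$ lie in $\mathcal C$, because $u+z$ differs from $\sigma\delta_0$ by a constant. The map $\Gamma$ preserves the conditions $z\le0$ and $z_0=0$. Applying Lemma 4(c) $n$ times therefore gives

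$$\gamma^{T+n}\big(F^nu+\Gamma^nz\big)\in\mathcal C. \tag{16}$$

Entry $1$ of $\Gamma^nz$ is at most $-\sigma\alpha^n/2$, and its coefficient in $\psi$ is $-1/\tau\le-1/2$. Every other entry has absolute value at most $2m^n$. Thus

$$\psi(\Gamma^nz)\ge\sigma\alpha^n/4-8Nm^n.$$

By (10) and (15), we can fix $A$, depending only on $\kappa_0$, so that

$$\psi(F^nu+\Gamma^nz)\ge M+G,\qquad G=\sigma\alpha^n/8.$$

The maximality of $M$ and (16) force $\gamma^{T+n}(M+G)\le M$. Since $M+G\le3N$,

$$1-\gamma\ \ge\ \frac{1-\gamma^{T+n}}{T+n}\ \ge\ \frac{G}{3N(T+n)}\ =\ \frac{\alpha^n}{192\,N^4(T+n)}. \tag{17}$$

By Step 1, each of $N$, $n$, $\alpha^{-n}$ and $T\le2e^{N\omega/(2\kappa_0)}$ is at most a power of $2/\omega$ whose exponent depends only on $\kappa_0$. The right side of (17) therefore exceeds $(\omega/2)^C$ for a suitable $C=C(\kappa_0)\ge1$. With this choice of $C$, (17) contradicts the hypothesis $\gamma\ge1-(\omega/2)^C$. Hence oscillation is unbounded on $\mathcal C$, and Lemma 3 supplies the cycle. ∎

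### A.4 Proof of Theorem 3 and Corollary 1

Suppose condition 3 of Theorem 3 holds. If the bonuses are nonpositive, Theorem 1(1) gives convergence. Otherwise they are equal and positive, so $\omega=0$ and Theorem 1(2) gives convergence. Proposition 1 then gives condition 2, which implies condition 1.

If condition 3 fails, then either the rule is inconsistent, or $\omega>0$ and some bonus is positive. Theorem 2(1) or 2(3) gives an attracting cycle for every $\gamma$ sufficiently close to $1$, so condition 1 fails. This proves Theorem 3.

For the corollary, the bonuses in (3) are nonnegative. They are all equal exactly when $\lambda(1-\chi)=0$ or $b$ is uniform, so part 1 follows from Theorem 3. Part 2 follows from Theorem 1(2) and Theorem 2(2), since $m(l)=0$ when $\chi=0$.

For part 3, the case $\lambda(1-\chi)=0$ is covered by part 1. Otherwise, full support gives $\omega<\lambda(1-\chi)$, and Theorem 1(2) proves sufficiency. For necessity, let a full-support $b$ approach a point mass. Then $\omega\to\lambda(1-\chi)$ and $m(l)\to0$. If $\gamma(1+\lambda(1-\chi))>1$, Theorem 2(2) applies to every such $b$ close enough to the point mass. ∎
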